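\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cbar}{\overline{c}}
\newcommand{\dmin}{\delta_{\min}}

\begin{document}

\title{Reflection and Clipping:\\ Short Proofs in Optimal Benchmark Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which price benchmark is the most expensive to manipulate?
Hernando-Veciana answers this question for symmetric, single-peaked prices and
benchmarks that return the centre of any symmetric distribution. The mean is
optimal if costs are purely variable and convex, and the median if they are
purely fixed. Without price dispersion, and under conditions on the shape of
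costs, a trimmed mean is optimal at a given bias. I give simpler,
self-contained proofs of these results and of their weighted versions. One
reflection settles the median with no integral to compute. One clipping
inequality settles the trimmed mean for convex and concave costs together,
without studying the form of the cheapest manipulation.

\medskip
\noindent\textbf{Key Words:} Benchmark manipulation, median, trimmed mean,
reflection coupling.

\medskip
\noindent\textbf{JEL Classification:} G14, D47, D82.
\end{abstract}

\section{Introduction}

A \emph{benchmark} turns many market prices into the single number on which
contracts settle. Anyone with a large position in those contracts has a reason
to distort the prices, and the formula used to aggregate them determines how
much a successful distortion costs. The designer would like that cost to be as
high as possible.

\cite{hv} studies this problem when each distorted price carries a fixed cost
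and a variable cost that grows with the distortion. Unmanipulated prices have a
symmetric, single-peaked distribution, and the designer may use any rule that
returns the centre of a symmetric distribution. His main result (his
Proposition~2) is that the mean is optimal with convex variable costs and no
fixed costs, while the median is optimal with no variable costs. Trimmed means
connect the two (his Proposition~4). If prices have no dispersion, an explicit
trimmed mean is optimal at a given bias, provided that variable costs are either
strictly convex with a large enough fixed cost, or strictly concave and subject
to a monotonicity condition. This paper gives simpler proofs of both results,
and of the other propositions of that paper, with no loss of generality.

I keep his starting point. A manipulation that leaves prices symmetric around
the target works against every admissible benchmark, so its cost is a ceiling
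on what the designer can achieve. The work lies in showing that a particular
benchmark reaches such a ceiling. For the mean without fixed costs this is
Jensen's inequality, and there is nothing to simplify. The other cases become
shorter.

For the median, the original proof removes mass from below the target and
spreads it over the half-line above, using a kernel built from three auxiliary
functions. It then evaluates the mass moved and the resulting density by
integration and a change of variables, and finally checks symmetry. I pair each
price with its mirror image in the target and even out the mass within each
pair. The outcome is the same distribution as his, but its symmetry now holds by
construction. Its cost needs no calculation either: every price that moves
crosses the target, and half of all prices end up on each side.

For the trimmed mean, the original proof first argues that a cheapest
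manipulation raises all the affected prices by one common amount. That step
concerns a non-convex optimisation over distributions, and it calls for opposite
arguments in the two cases: equalising distortions when costs are convex, and
spreading them when costs are concave. I dispense with it. Clipping an
\emph{arbitrary} manipulation at zero and at its upper trimming quantile gives a
pointwise inequality whose expectation is the required bound. The existence and
form of a minimiser play no role, and curvature enters only through an
elementary fact about a function of one variable. The weighted results then
follow by adding up the same bounds.

The closest work is of course \cite{hv}, to whom the model and the optimality
results are due, and whose proofs are the only earlier ones I know. The function
of one variable just mentioned is his reduced objective, and I locate its
minimum by essentially his sign argument. \cite{baldauf}, \cite{duffie} and
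\cite{frei} design benchmarks under other models of manipulation. More recently,
\cite{muller} choose the weights of means and medians for finitely many
constant-product pools, and also combine Jensen's inequality with a uniform shift
where their costs are convex. They optimise weights within each of these two
classes, whereas the results here compare all symmetric benchmarks.

The tools have a history as well. The median result is a relative of the theorem
of \cite{huber} that the median minimises the worst-case bias under
contamination of a symmetric unimodal law. The reflection I use is the
well-known mirror coupling of a symmetric distribution with a translate of
itself, applied with probability one half; see \cite{lindvall} and \cite{hsu}
for mirror couplings of diffusions. Bounding an expectation through a pointwise
inequality that is tight at the candidate optimum is the classical method behind
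Chebyshev-type inequalities, see \cite{karlin}. No result from any of these
sources is needed below.

Section~\ref{secModel} sets out the model. Section~\ref{secOpt} states the
results for a homogeneous market, numbered as in \cite{hv}, and
Section~\ref{secHet} those for a heterogeneous one. Section~\ref{secConc}
concludes, and Appendix~\ref{appProofs} contains the proofs.

\section{The Model}
\label{secModel}

I write the model of \cite{hv} in terms of random variables. The
\emph{unmanipulated price} $X$ is symmetric around a point that I normalise to
zero. Either $X$ has an even density $f$ that is non-increasing on $[0,\infty)$,
or $X=0$. The first case includes the strictly single-peaked densities of the
original model. The second is called \emph{no dispersion}, and there $f$ denotes
the probability mass function.

A \emph{strategy} specifies the conditional distribution of a \emph{manipulated
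price} $Y$ given $X$. It costs $\E\,h(Y-X)$, where
\[
h(0)\equiv 0,\qquad h(q)\equiv k+c(q)\quad\text{for }q\neq0 .
\]
Here $k\geq0$ is the \emph{fixed cost}, and the \emph{variable cost} $c$ is an
even function with $c(0)=0$. Unless $c=0$ is stated, $c$ is strictly increasing
on $[0,\infty)$ and twice differentiable on $(0,\infty)$. Convexity and concavity
refer to $[0,\infty)$. Either property gives $c'>0$ on $(0,\infty)$, and a convex
$c$ is automatically convex on the whole line.

A \emph{benchmark} $B$ assigns a number to the distribution of $Y$. It is
\emph{symmetric} if it returns the centre of every symmetric distribution. Such a
benchmark equals zero before manipulation, so its value afterwards is the
\emph{bias}. If $Q$ is the quantile function of $Y$, the \emph{$\tau$-trimmed
mean} is
\[
\frac{1}{1-2\tau}\int_\tau^{1-\tau}Q(u)\,du,\qquad 0\leq\tau<\tfrac12 .
\]
The case $\tau=0$ is the mean, and statements about it presuppose that $X$ has
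one.\footnote{This only serves to define the benchmark. The proofs also apply
to the principal value $\lim_n\E\max\{-n,\min\{Y,n\}\}$. With convex $c$, a
strategy of finite cost has $\E|Y-X|<\infty$, so by dominated convergence its
bias is $\E(Y-X)$, which is all that is used.}
The case $\tau=1/2$ stands for the median, taken to be the midpoint of the
interval of medians if there are several. All these benchmarks are symmetric.

\section{Optimal Benchmarks}
\label{secOpt}

Let $V_B(\Delta)$ be the infimum of the costs of the strategies that give $B$ the
bias $\Delta$.

\begin{definition}
A symmetric benchmark $B$ is \emph{optimal at $\Delta$} if
$V_B(\Delta)\geq V_{B'}(\Delta)$ for every symmetric benchmark $B'$, and
\emph{optimal} if this holds for all $\Delta$. It \emph{dominates} $B'$ at
$\Delta$ if $V_B(\Delta)>V_{B'}(\Delta)$.
\end{definition}

From now on $\Delta>0$. A zero bias is free, and the arguments for a negative
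bias follow on replacing $(X,Y)$ by $(-X,-Y)$. The criterion of \cite{hv} takes
the following form.

\begin{proposition}
\label{proCrit}
Let $B$ be a symmetric benchmark. Suppose that every strategy giving $B$ the bias
$\Delta$ costs at least $M$, and that some strategy of cost $M$ makes $Y$
symmetric around $\Delta$. Then $B$ is optimal at $\Delta$ and $V_B(\Delta)=M$.
\end{proposition}

Two strategies that make $Y$ symmetric around $\Delta$ are always available. The
\emph{translation} $Y=X+\Delta$ costs $h(\Delta)$. The \emph{coin toss} adds
$2\Delta$ to a price with probability one half, independently of $X$. It costs
$h(2\Delta)/2$, and $Y-\Delta=X\pm\Delta$ is a sum of independent symmetric
variables. A third strategy, the reflection, appears in the proof of the main
result.

\begin{proposition}
\label{proMain}
\leavevmode
\begin{itemize}
\item[(a)] If $k=0$ and $c$ is convex, the mean is optimal, and its minimum cost
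of manipulation is $c(\Delta)$.
\item[(b)] If $c=0$, the median is optimal, and its minimum cost of manipulation
is $k\bigl(\Prob(X<\Delta)-\tfrac12\bigr)$.
\end{itemize}
\end{proposition}

To picture part (b), fold the price line at $\Delta$. Each point on the left
meets a point on the right that carries no more mass than it does. Sending half
of the difference across the fold makes the two sides identical. In total this
moves just the excess of the left side over one half, and no manipulation of the
median can move less.

When both kinds of cost are present, the results depend on the average cost
$\cbar(q)\equiv h(q)/q$ for $q>0$. Note that
\begin{equation}
\label{eqAvg}
q^2\,\cbar'(q)=qc'(q)-h(q),
\end{equation}
and that the right-hand side has derivative $qc''(q)$. It is therefore
non-decreasing if $c$ is convex, and strictly increasing if $c$ is strictly
convex. For convex $c$, let $\dmin$ be a point at which $\cbar$ is smallest. If
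there is none, put $\dmin=0$ when $\cbar$ is increasing and $\dmin=\infty$ when it
is decreasing. Then $\cbar'(q)\geq0$ for $q\geq\dmin$ and, under strict
convexity, $\cbar'(q)<0$ for $q<\dmin$.

\begin{proposition}
\label{proMean}
If $c$ is convex and either $\dmin\leq\Delta$ or $\dmin=2\Delta$, the mean is
optimal at $\Delta$.
\end{proposition}

If average cost is still falling at $2\Delta$, the mean is vulnerable to large
distortions of a minority of prices. Trimming is the remedy.

\begin{proposition}
\label{proTrim}
Assume no dispersion and one of the following conditions:
\begin{itemize}
\item[(i)] $c$ is strictly convex, $k>0$ and $\dmin>2\Delta$;
\item[(ii)] $c$ is strictly concave, $k\geq0$ and $\cbar'/c'$ is strictly
increasing.
\end{itemize}
Then
\[
\tau^*\equiv\frac12\left(1-\frac{c'(2\Delta)}{\cbar(2\Delta)}\right)
\]
lies in $(0,1/2)$, and the $\tau^*$-trimmed mean is optimal at $\Delta$. Its
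minimum cost of manipulation is $h(2\Delta)/2$.
\end{proposition}

The proof is a count of units of distortion. Let $s$ be the upper trimming
quantile of the manipulated prices. The manipulator must buy $(1-2\tau^*)\Delta$
units for the prices that are averaged, and another $\tau^*s$ units to lift those
discarded at the top as far as $s$. Call the total $D$. The choice of $\tau^*$
ensures that any distortion of size at most $s$ has an average cost of at least
$h(2\Delta)/(2D)$ per unit. Multiplying the quantity by the unit cost cancels
$D$, and the unknown $s$ with it.

\begin{remark}
\label{remUnique}
Under the assumptions of Proposition~\ref{proTrim}, no other trimming fraction
is optimal at $\Delta$.
\end{remark}

For the remaining range of $\dmin$, the comparison is among trimmed means only,
as it is in \cite{hv}.

\begin{proposition}
\label{proDom}
Assume no dispersion, $c$ strictly convex and $\Delta<\dmin<2\Delta$. Then the
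mean dominates the $\tau$-trimmed mean at $\Delta$ for every $\tau\in(0,1/2]$.
\end{proposition}

Here the cheapest attack on the mean already moves a majority of the prices.
Trimming gives that majority more influence, so the manipulator can reach the
target by moving the same prices less far.

\section{Weighted Benchmarks in a Heterogeneous Market}
\label{secHet}

Now let prices come from countably many subpopulations. Subpopulation $i$ has
mass $\mu_i$, an unmanipulated price $X_i$ as in Section~\ref{secModel}, centred
at zero, and a cost function $h_i$ with components $k_i$ and $c_i$. The $c_i$
need not be smooth unless this is stated. A strategy chooses a manipulated price
$Y_i$ for each $i$ and costs $\sum_i\mu_i\,\E\,h_i(Y_i-X_i)$.

A benchmark may now depend on the distributions of all the $Y_i$ separately.
Given weights $w_i\geq0$ with $W\equiv\sum_i w_i\mu_i\in(0,\infty)$, let the
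\emph{pooled pair} $(X,Y)$ have the distribution of $(X_i,Y_i)$ with probability
$w_i\mu_i/W$. The \emph{weighted} mean, median and trimmed means are those of the
pooled price $Y$.

\begin{definition}
A benchmark is \emph{symmetric$^*$} if it returns $p$ whenever every $Y_i$ is
symmetric around $p$. The terms \emph{optimal$^*$ at $\Delta$} and
\emph{optimal$^*$} are defined as before, with symmetric$^*$ benchmarks in place
of symmetric ones.
\end{definition}

The next statement collects Propositions~6 and~7 of \cite{hv}.

\begin{proposition}
\label{proHet}
\leavevmode
\begin{itemize}
\item[(a)] If every $k_i=0$ and every $c_i$ is convex and differentiable at
$\Delta$, the weighted mean with $w_i=c_i'(\Delta)$ is optimal$^*$ at $\Delta$.
\item[(b)] If every $c_i=0$, the weighted median with $w_i=k_i$ is optimal$^*$.
\item[(c)] Assume no dispersion and $h_i=\alpha_ih$, where $h$ is as in
Section~\ref{secModel} and satisfies (i) or (ii) of Proposition~\ref{proTrim}.
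Then the weighted $\tau^*$-trimmed mean with $w_i=\alpha_i$ is optimal$^*$ at
$\Delta$.
\end{itemize}
\end{proposition}

In each case the weights make the influence of a subpopulation proportional to
its relevant cost. The manipulator then gains nothing by favouring one
subpopulation over another, and the homogeneous bounds carry over to the pooled
pair.

\section{Conclusion}
\label{secConc}

Each optimality result above rests on a lower bound valid for all strategies and
a symmetric strategy that attains it. The bound comes from a supporting line for
the mean, from counting the prices that cross the target for the median, and
from clipping for the trimmed mean. The non-convexity of the manipulator's
problem is no obstacle, because that problem never has to be solved directly.

The restrictions of \cite{hv} remain. Unmanipulated prices are symmetric, the
results on trimmed means assume no dispersion, and the weighted trimmed mean
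requires proportional costs. As in that paper, the trimming fraction and the
weights of the mean may depend on the target bias.

\appendix

\section{Proofs}
\label{appProofs}

\subsection{Proof of Proposition \ref{proCrit}}

\begin{proof}
The strategy that makes $Y$ symmetric around $\Delta$ gives the bias $\Delta$ to
every symmetric benchmark $B'$, including $B$. Hence
$V_{B'}(\Delta)\leq M\leq V_B(\Delta)$.
\end{proof}

\subsection{Proof of Proposition \ref{proMain}}

\begin{proof}
I check the two conditions of Proposition~\ref{proCrit}.

(a) If $\E Y=\Delta$, Jensen's inequality gives $\E\,c(Y-X)\geq c(\Delta)$, which
is the cost of the translation.

(b) If $\Delta$ is a median of $Y$, then
\begin{equation}
\label{eqCross}
\Prob(Y\neq X)\;\geq\;\Prob(X<\Delta)-\Prob(Y<\Delta)\;\geq\;
\Prob(X<\Delta)-\tfrac12 .
\end{equation}
For $x<\Delta$, the mirror image $x'\equiv2\Delta-x$ exceeds $|x|$, so
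$f(x')\leq f(x)$. Define the \emph{reflection} as the strategy that sends each
$x<\Delta$ with $f(x)>0$ to $x'$ with probability
\[
\frac{f(x)-f(x')}{2f(x)},
\]
and moves nothing else. Since $x\mapsto x'$ is an isometry, both $x$ and $x'$ end
up with density (or mass) $\bigl(f(x)+f(x')\bigr)/2$. Thus $Y$ is symmetric
around $\Delta$ and has no atom there, so the second inequality in
\eqref{eqCross} is an equality. So is the first, because every price that moves
goes from below $\Delta$ to above it. As the cost of any strategy is
$k\,\Prob(Y\neq X)$, the result follows.
\end{proof}

\subsection{Proof of Proposition \ref{proMean}}

\begin{proof}
Let $\E Y=\Delta$. If $\dmin\leq\Delta$, then
\[
h(q)\geq h(\Delta)+c'(\Delta)(q-\Delta)\qquad\text{for all real }q.
\]
For $q\neq0$ this is the convexity of $c$, and for $q=0$ it says that
$\cbar'(\Delta)\geq0$, by \eqref{eqAvg}. Hence $\E\,h(Y-X)\geq h(\Delta)$, the
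cost of the translation.

Whenever $0<\dmin<\infty$, one has $h(q)\geq\cbar(\dmin)\,q$ for all real $q$, so
\begin{equation}
\label{eqRay}
\E\,h(Y-X)\geq\Delta\,\cbar(\dmin).
\end{equation}
For $\dmin=2\Delta$ the right-hand side is $h(2\Delta)/2$, the cost of the coin
toss. Proposition~\ref{proCrit} applies in both cases.
\end{proof}

\subsection{Proof of Proposition \ref{proTrim}}

\begin{proof}
One has $0<c'(2\Delta)<\cbar(2\Delta)$: under (i) because $\cbar'(2\Delta)<0$,
and under (ii) because $qc'(q)<c(q)$ for $q>0$. So $\tau^*\in(0,1/2)$. Write
$\tau=\tau^*$, $b\equiv(1-2\tau)\Delta$ and $M\equiv h(2\Delta)/2$. I first show
that
\begin{equation}
\label{eqScalar}
(\tau q+b)\,h(q)\geq Mq\qquad\text{for all }q\geq0 .
\end{equation}
This is trivial at $q=0$. On $(0,\infty)$ it says that
$\varphi\equiv\tau h+b\,\cbar$ is at least $M$. Now $\varphi(2\Delta)=M$ and, by
\eqref{eqAvg},
\begin{equation}
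\label{eqSlope}
\varphi'(2\Delta)=\tfrac12\bigl(c'(2\Delta)-(1-2\tau)\,\cbar(2\Delta)\bigr),
\end{equation}
which vanishes because $\tau=\tau^*$. Under (i),
$q^2\varphi'=\tau q^2c'+b\,q^2\cbar'$ is increasing. Under (ii),
$\varphi'/c'=\tau+b\,\cbar'/c'$ is increasing. Either way $\varphi$ falls up to
$2\Delta$ and rises afterwards, which proves \eqref{eqScalar}.

Now take any $Y$ whose $\tau$-trimmed mean is $\Delta$, so that
$\int_\tau^{1-\tau}Q(u)\,du=b$. Put $s\equiv Q(1-\tau)\geq\Delta$ and clip $Y$ to
$Z\equiv\min\{\max\{Y,0\},s\}$. The quantile function of $Z$ is non-negative on
$(0,\tau)$, at least $Q$ on $(\tau,1-\tau)$, and equal to $s$ on $(1-\tau,1)$.
Hence $\E Z\geq\tau s+b$. Since $0\leq Z\leq s$ and $Z\leq|Y|$,
\eqref{eqScalar} gives
\[
(\tau s+b)\,h(Y)\;\geq\;(\tau Z+b)\,h(Z)\;\geq\;MZ .
\]
Taking expectations and dividing by $\tau s+b>0$ yields $\E\,h(Y)\geq M$. The
coin toss costs $M$, so Proposition~\ref{proCrit} applies.
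\end{proof}

\subsection{Proof of Remark \ref{remUnique}}

\begin{proof}
Let $\tau\in[0,1/2)$ differ from $\tau^*$, and define $b$ and $\varphi$ as above
with this $\tau$. Raising a fraction $\tau+b/q$ of the prices by $q\geq\Delta$
gives the $\tau$-trimmed mean the bias $\Delta$ at cost $\varphi(q)$. Here
$\varphi(2\Delta)=M$ and \eqref{eqSlope} is non-zero, so some $q$ near $2\Delta$
costs less than $M$. For the median, raising slightly more than half of the
prices by $\Delta$ costs less than $M$, because $h(\Delta)<h(2\Delta)$.
\end{proof}

\subsection{Proof of Proposition \ref{proDom}}

\begin{proof}
Let $m\equiv\Delta/\dmin\in(1/2,1)$. Raising a fraction $m$ of the prices by
$q>0$ gives the $\tau$-trimmed mean the value $\theta q$, where
$\theta=\min\{1,(m-\tau)/(1-2\tau)\}$ for $\tau<1/2$ and $\theta=1$ for the
median. Since $1/2<m<1$ and $\tau>0$, one has $\theta>m$. The bias $\Delta$ is
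therefore reached with $q=\Delta/\theta<\dmin$, at cost
$m\,h(q)<m\,h(\dmin)=\Delta\,\cbar(\dmin)$. By \eqref{eqRay}, giving the mean the
bias $\Delta$ costs at least $\Delta\,\cbar(\dmin)$.
\end{proof}

\subsection{Proof of Proposition \ref{proHet}}

\begin{proof}
A strategy that makes every $Y_i$ symmetric around $\Delta$ gives the bias
$\Delta$ to all symmetric$^*$ benchmarks. As in Proposition~\ref{proCrit}, it
suffices to bound below the cost of giving the proposed benchmark the bias
$\Delta$, and to attain the bound with such a strategy.

(a) By convexity, $c_i(q)\geq c_i(\Delta)+w_i(q-\Delta)$. The cost is thus at
least
\[
\sum_i\mu_ic_i(\Delta)+W\bigl(\E(Y-X)-\Delta\bigr)=\sum_i\mu_ic_i(\Delta),
\]
which is the cost of the translation in every subpopulation.

(b) The cost is $W\,\Prob(Y\neq X)$. By \eqref{eqCross} for the pooled pair, this
is at least
\[
W\bigl(\Prob(X<\Delta)-\tfrac12\bigr)
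=\sum_i\mu_ik_i\bigl(\Prob(X_i<\Delta)-\tfrac12\bigr),
\]
which is the cost of the reflection in every subpopulation.

(c) The cost is $W\,\E\,h(Y)$. By Proposition~\ref{proTrim}, this is at least
$Wh(2\Delta)/2$, which is the cost of the coin toss in every subpopulation.
\end{proof}

\end{document}
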